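\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\spn}{\mathop{\mathrm{span}}}
\begin{document}
\title{Sorting networks and the Kogbetliantz method\\ with triangular pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cyclic strategies under which the Kogbetliantz method for the singular value decomposition (SVD) of real triangular matrices of order $n$ meets only triangular pivots are determined. Up to a renumbering of the indices, they are the sorting networks that reverse a list by adjacent interchanges. In exact arithmetic, with one of the two angles of each step at most $\pi/4$ in magnitude, the method is shown to converge for every triangular matrix under every such strategy, even if the network is chosen adaptively in each sweep. The convergence is ultimately quadratic if equal singular values end up adjacent on the diagonal. The symmetric Jacobi method with angles at most $\pi/4$ also converges under all networks. These form $2^{\Theta(n^2)}$ equivalence classes, of which at most $2^nn!$ are covered by the theory of generalized serial strategies. The worst-case fraction of the squared off-diagonal norm removed by a Jacobi sweep is $2^{-\Theta(n^2)}$ for the slowest network, and $(3+2\sqrt{2})^{-n}$, up to a polynomial factor, for the row-cyclic one.
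\end{abstract}

\section{Introduction}\label{s:1}
The Kogbetliantz method~\cite{Kog} diagonalizes a square matrix by solving a sequence of singular value problems of order two. Those problems are easier when they are triangular. LAPACK's \texttt{xLASV2} accepts no others. The procedure of Novakovi\'c~\cite{Nov} handles all sixteen patterns of zeros, but the pattern without zeros costs an additional, inexact triangularization. It is recalled in~\cite{Nov} that the pivots stay triangular under the serial strategies and under some parallel ones, but not if the largest pivot is always taken.

This work asks for the \emph{complete} list of cyclic strategies that keep the pivots triangular, and whether the method converges under all of them.

Let $G_0=G$ be a real matrix of order $n\ge3$, and let $N=n(n-1)/2$. In the step $t\ge1$ a pair $i_t<j_t$ is selected. The \emph{pivot} is the principal submatrix of $G_{t-1}$ with these indices, and it is diagonalized by
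\begin{equation}
 G_t=U_t^TG_{t-1}V_t.\label{e:step}
\end{equation}
Here $U_t$ and $V_t$ are the rotations $\left[\begin{smallmatrix}\cos\theta&-\sin\theta\\\sin\theta&\hphantom{-}\cos\theta\end{smallmatrix}\right]$ in the plane $(i_t,j_t)$, with $\theta=\varphi_t$ and $\theta=\psi_t$, respectively, both in $[-\pi/2,\pi/2]$. A diagonal pivot is left unchanged, and the signs of the diagonal elements are not normalized. A pivot is \emph{full} if both of its off-diagonal elements are non-zero, and \emph{triangular} otherwise.

Shifting both angles by $\pi/2$ modulo $\pi$ interchanges the singular values of the pivot, so either angle can be brought into $[-\pi/4,\pi/4]$. A step is called \emph{inner} if $\min\{|\varphi_t|,|\psi_t|\}\le\pi/4$. The symmetric Jacobi method is the case $G=G^T$, $U_t=V_t$. An \emph{ordering} lists each of the $N$ pairs once, the corresponding $N$ steps form a \emph{sweep}, and a \emph{cyclic} strategy repeats one ordering forever. The Frobenius norm of the off-diagonal part of $G$ is denoted by $\omega(G)$.

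Forsythe and Henrici~\cite{FH} proved convergence under the serial (row- and column-cyclic) strategies, with the angles confined to a closed subinterval of $(-\pi/2,\pi/2)$. For the serial Jacobi method with angles at most $\pi/4$, Henrici and Zimmermann~\cite{HZ} showed that a sweep removes at least the fraction $2^{-(n-1)(n-2)/2}$ of $\omega^2$. On triangular matrices the serial Kogbetliantz method has triangular pivots, and converges globally~\cite{HV,Fer} and ultimately quadratically~\cite{CVD,Hari}. Stewart~\cite{Ste} and Luk~\cite{Luk} used rotations of adjacent indices in the odd--even order, and Hari and Zadelj-Marti\'c~\cite{HZM} obtained triangular pivots for the modulus strategy from the butterfly form.

Convergence under such parallel strategies has been established through their equivalence with the serial ones~\cite{LP,SS}. For the Jacobi method this approach was extended by Hari and Begovi\'c Kova\v{c}~\cite{HB} to the large class of generalized serial strategies. The following results are proved here:
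\begin{enumerate}
\item Up to a renumbering, a cyclic strategy keeps the pivots triangular on all triangular matrices if and only if it is a sorting network (Theorem~\ref{t:class}). If cancellations are disregarded, no other connected pattern of zeros admits any further strategy (Theorem~\ref{t:pattern}).
\item With inner steps, the Kogbetliantz method converges for every triangular matrix, singular or not, under any sequence of networks (Theorem~\ref{t:global}). So does the Jacobi method for every symmetric matrix (Corollary~\ref{c:sweep}). All but a vanishing fraction of the equivalence classes of networks lie outside the generalized serial class (Lemma~\ref{l:count}).
\item The convergence of the Kogbetliantz method is ultimately quadratic if equal singular values are adjacent in the limit (Theorem~\ref{t:quad}).
\item The guaranteed reduction per sweep, $2^{-O(n^2)}$, is optimal up to the constant in the exponent. For the row-cyclic strategy the exact exponential rate is found (Theorem~\ref{t:worst}).
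\end{enumerate}
The convergence proof does not reduce a network to a serial strategy. It uses the fact that a sweep turns the off-diagonal part from strictly upper into strictly lower triangular form. Orthogonal factors with non-singular leading principal submatrices cannot do that to a non-zero matrix, so the pivots must remove a part of it. Exact arithmetic is assumed throughout.

Section~\ref{s:2} collects the required facts about networks and products of rotations. Section~\ref{s:3} contains the classification and the convergence theorems, Section~\ref{s:4} the worst-case examples, and Section~\ref{s:5} some open questions.

\section{Combinatorial considerations}\label{s:2}
Let $\pi_0$ be the list $(1,\ldots,n)$. An ordering is a (sorting) \emph{network} if, for $1\le t\le N$, the index $i_t$ immediately precedes $j_t$ in $\pi_{t-1}$, where $\pi_t$ is obtained from $\pi_{t-1}$ by interchanging them. Then $\pi_N=(n,\ldots,1)$. Write $p\prec_tq$ if $p$ precedes $q$ in $\pi_t$. The row-cyclic ordering $(1,2),(1,3),\ldots,(1,n),(2,3),\ldots,(n-1,n)$ is a network, as are the column-cyclic and the odd--even ones.

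Networks are the reduced words of the longest permutation. The next lemma is their standard description as reflection orderings~\cite{BB}. A \emph{triple} is a set of three indices.

\begin{lemma}\label{l:between}
An ordering is a network if and only if, for all $p<q<r$, the pair $(p,r)$ occurs between $(p,q)$ and $(q,r)$.
\end{lemma}
\begin{proof}
Orient every pair from its smaller to its larger index, and reverse the first $t$ pairs of the ordering. The triple $p<q<r$ is then a directed cycle exactly when its reversed pairs are $(p,r)$ alone, or $(p,q)$ and $(q,r)$ alone. The stated condition thus means that the orientation is a linear order for every $t$. Two linear orders that differ in a single pair differ by an adjacent interchange.
\end{proof}

\begin{corollary}\label{c:orient}
Let an ordering be given, and let all pairs be oriented. Assume that, in every triple, the arc that comes second in the ordering has a common head or a common tail with each of the other two. Then the ordering becomes a network after a renumbering of the indices.
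\end{corollary}
\begin{proof}
If the second arc is $p\to r$ and $q$ is the third index, the other arcs are $p\to q$ and $q\to r$. The orientation is therefore a linear order. Number the indices by it and apply Lemma~\ref{l:between}.
\end{proof}

Two orderings are \emph{equivalent} if they are connected by transpositions of consecutive disjoint pairs. There are $N!/\prod_{k=1}^{n-1}(2k-1)^{n-k}$ networks~\cite{Sta}, in $2^{\Theta(n^2)}$ equivalence classes~\cite{Knu}.

Call an ordering \emph{column-wise} for an enumeration $v_1,\ldots,v_n$ of the indices if, for every $r$, the pairs within $\{v_1,\ldots,v_r\}$ precede all other pairs. The generalized serial orderings~\cite{HB} arise from the column-wise ones by equivalence, cyclic shifts, and reversal.

\begin{lemma}\label{l:count}
At most $2^nn!$ equivalence classes of networks are generalized serial.
\end{lemma}
\begin{proof}
Equivalence and reversal preserve the condition of Lemma~\ref{l:between}. Moving the first pair of a network to the end gives a network for the initial list $\pi_1$. Hence a generalized serial network $\mathcal{O}$ arises from a column-wise ordering $\mathcal{O}'$ that is a network for some initial list $\pi$.

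For $p,q<r$ the pair $\{v_p,v_q\}$ comes first in its triple with $v_r$, so $v_r$ does not lie between $v_p$ and $v_q$ in $\pi$. This leaves $2^{n-1}$ lists for each enumeration. The list and the enumeration fix the order of the three pairs of every triple in $\mathcal{O}'$.

The cyclic order of these three pairs is invariant under equivalence and shifts, and is inverted by reversal. There are thus at most $2^nn!$ possibilities for the family of cyclic orders in $\mathcal{O}$. By Lemma~\ref{l:between} that family determines the order of any two intersecting pairs, and so the class of $\mathcal{O}$.
\end{proof}

For an orthogonal $W$, let $W^{[k]}$ be its leading principal submatrix of order $k$, and put
\[
 \alpha(W)=\max_{1\le k\le n}\bigl\|(W^{[k]})^{-1}\bigr\|_2,
\]
with $\alpha(W)=\infty$ if some $W^{[k]}$ is singular. The following product formula is known in substance from the coordinates on Schubert cells~\cite{Lu}. An elementary proof is included.

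\begin{lemma}\label{l:minor}
Let $W=W_1\cdots W_N$, where $W_t$ is the rotation by $\theta_t$ in the $t$-th plane of a network. Then
\begin{equation}
 \det W^{[k]}=\prod_{t:\ i_t\le k<j_t}\cos\theta_t.\label{e:minor}
\end{equation}
If $|\cos\theta_t|\ge c>0$ for all $t$, then $\alpha(W)\le c^{-n^2/4}$.
\end{lemma}
\begin{proof}
Let $K=\{1,\ldots,k\}$. By the Cauchy--Binet formula, $\det W^{[k]}$ is the sum of $\prod_t\det W_t[S_{t-1},S_t]$ over all sequences of $k$-sets with $S_0=S_N=K$. Only the sequences in which each $S_t$ agrees with $S_{t-1}$ outside $\{i_t,j_t\}$ contribute. Fix such a sequence, and let $h_t(S,p)$ count the elements of $S$ among the first $p$ entries of $\pi_t$.

If the step $t$ interchanges the places $p$ and $p+1$, then $h_t(S_t,q)=h_{t-1}(S_{t-1},q)$ for $q\ne p$. Denote these values for $q=p-1$ and $q=p+1$ by $u$ and $v$. Both $h_{t-1}(S_{t-1},p)$ and $h_t(S_t,p)$ lie in the interval
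\[
 [\max\{u,v-1\},\ \min\{u+1,v\}].
\]
For the constant sequence $K$, the former is the upper and the latter the lower endpoint, because $j_t\in K$ implies $i_t\in K$. The endpoints are monotone in $u$ and $v$. Induction from $t=0$ therefore gives $h_t(S_t,\cdot)\ge h_t(K,\cdot)$, and induction from $t=N$ gives the opposite inequality. So $S_t=K$ for all $t$, which proves~\eqref{e:minor}.

The product has $k(n-k)\le n^2/4$ factors. No singular value of $W^{[k]}$ exceeds one, so the smallest is at least $|\det W^{[k]}|$.
\end{proof}

For the row-cyclic ordering a better bound follows by exchanging plane rotations for hyperbolic ones, a standard device~\cite{Hig}. Let $\lambda=1+\sqrt2$.

\begin{lemma}\label{l:row}
If the network in Lemma~\ref{l:minor} is row-cyclic and all $|\theta_t|\le\pi/4$, then $\alpha(W)\le\lambda^{n-1}$.
\end{lemma}
\begin{proof}
Fix $k<n$, and let $M$ be the product of the rotations with $i\le k<j$. A rotation with $j\le k$ commutes with all factors of $M$ that precede it, and those with $i>k$ come last. Hence $W^{[k]}=AM^{[k]}$ with $A$ orthogonal.

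Apply the factors of $M$ in turn to a row vector $(x^T,0)$, $x\in\mathbb{R}^k$. The rotation $(i,j)$, with the cosine $c$ and the sine $s$, takes the components $i$ and $j$ from $(p,q)$ to $(p',q')$, where
\begin{equation}
 p=(p'-sq)/c,\qquad q'=(q-sp')/c.\label{e:exch}
\end{equation}
The map $(p',q)\mapsto(p,q')$ has the norm $(1+|s|)/c\le\lambda$. Its input $p'$ is the value $p$ of the rotation $(i,j+1)$, or a component of $x^TM^{[k]}$ if $j=n$. Its input $q$ is the value $q'$ of the rotation $(i-1,j)$, or zero if $i=1$.

Start from $(x^TM^{[k]},0)$ and apply the maps~\eqref{e:exch} in the order of decreasing $j-i$. The first $k$ components of the result form $x^T$. The maps with equal $j-i$ act on disjoint components, and $j-i$ takes $n-1$ values. Thus $\|x\|_2\le\lambda^{n-1}\|x^TM^{[k]}\|_2$.
\end{proof}

\section{The Kogbetliantz method with triangular pivots}\label{s:3}
The strategies are classified in Section~\ref{ss:3.1}. One sweep is analyzed in Section~\ref{ss:3.2}, and the whole process in Sections~\ref{ss:3.3} and~\ref{ss:3.4}.

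\subsection{The strategies that keep the pivots triangular}\label{ss:3.1}
Part~(i) of the next theorem is the observation behind the algorithms of~\cite{Ste,Luk}. Part~(ii) is its converse.

\begin{theorem}\label{t:class}
\leavevmode
\begin{enumerate}
\item[(i)] If $G$ is upper triangular and every sweep follows a network, then all pivots are triangular, whichever SVDs of the pivots are used. The iterate is lower triangular after each odd sweep, and upper triangular after each even one.
\item[(ii)] Let the ordering of a cyclic strategy not be a network under any renumbering, and let the steps be inner. If $D$ is diagonal, with distinct positive diagonal elements, then almost every upper triangular matrix in some neighborhood of $D$ has a full pivot in the second sweep.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Assume that $(G_{t-1})_{pq}=0$ whenever $q\prec_{t-1}p$. Since $i_t$ and $j_t$ are adjacent in $\pi_{t-1}$, the matrix arranged by that list is block upper triangular, and the triangular pivot is one of its diagonal blocks. The step keeps the block form and makes that block diagonal. Hence $(G_t)_{pq}=0$ whenever $q\prec_tp$. So $G_N$ is lower triangular, and the next sweep is treated by transposition.

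(ii) An inner step on a pivot close to a principal submatrix of $D$ uses the rotations close to the identity, which depend analytically on the pivot. The iterates of the first two sweeps are therefore analytic functions on a small ball $\mathcal{B}$ around $D$ in the space of upper triangular matrices.

Fix a triple, and number the steps that involve two of its indices as the events $1,2,\ldots,6$. Choose $G\in\mathcal{B}$ with exactly two non-zero off-diagonal elements, both within the triple, and one of them in the pivot of the first event. All steps other than the events then change nothing.

For a pivot $\left[\begin{smallmatrix}a&b\\0&d\end{smallmatrix}\right]$ with $abd\ne0$, or its transpose, neither of the two Gram matrices is diagonal, so both rotations have non-zero sines and cosines. Each event thus annihilates one off-diagonal element and spreads the only other one over two positions, including its own. By induction, after an event on $\{i,j\}$ the non-zero off-diagonal elements are either $g_{ki},g_{kj}$ or $g_{ik},g_{jk}$, where $k$ is the third index. These are the positions of the non-zero off-diagonal elements in the pivots of the next two events. Represent a non-zero $g_{pq}$ by the arc $p\to q$. The arc of the event $5$ then has a common head or tail with those of the events $4$ and $6$.

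Suppose that in every pivot of the second sweep one off-diagonal element vanishes identically on $\mathcal{B}$, and orient the pair by the other element. This orientation agrees with the arcs just found, for every triple. Corollary~\ref{c:orient} then contradicts the assumption. Hence in some pivot neither element vanishes identically, and by analyticity both are non-zero almost everywhere.
\end{proof}

If the diagonal of $D$ is decreasing, part~(ii) also applies to a procedure that sorts the singular values of each pivot, since its steps are then inner near $D$.

It might be hoped that other patterns of zeros support other strategies. A \emph{pattern} is a directed graph in which an arc $p\to q$, $p\ne q$, means that $g_{pq}$ may be non-zero. The diagonal is unrestricted. If the underlying undirected graph is disconnected, the matrix splits into a direct sum.

With cancellations disregarded, a step on $\{i,j\}$ transforms the pattern as follows. If $i$ and $j$ are not adjacent, nothing happens. Otherwise the step is \emph{active}: the arcs between $i$ and $j$ are deleted, and each of the two acquires the in- and out-neighbors of the other. They become \emph{twins}, i.e., non-adjacent vertices with the same in- and out-neighbors.

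\begin{theorem}\label{t:pattern}
Assume that a connected pattern, transformed by these rules under a cyclic strategy, never has both arcs in a pivot. Then the pattern is triangular after a symmetric permutation, and the ordering is a network after a renumbering.
\end{theorem}
\begin{proof}
An arc disappears only at the step on its own pair, so no cycle of length two ever occurs. Suppose that cycles occur, and take a shortest one over all times. It persists until the step on one of its arcs $i\to j$. That step turns $h\to i\to j\to k$ into $h\to i\to k$ and produces a shorter cycle. The pattern is therefore acyclic, which is the first claim.

After an active step on $\{i,j\}$ the two vertices have a common neighbor, since the pattern is connected and $n\ge3$. In particular, the pattern stays connected. They remain twins until the first active step that involves one of them, and that step makes them adjacent. Because of the common neighbor, it occurs before $\{i,j\}$ recurs. Thus a pair that has once been active is active in every later sweep, and its vertices are from then on always adjacent or twins.

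Let $A$ be the set of all pairs that are ever active. Take distinct $\{i,j\},\{j,k\}\in A$ and a late step on $\{i,j\}$. Before it, $k$ is adjacent to $j$, or is a twin of $j$ and so adjacent to $i$. After it, $k$ is joined to $i$ and $j$ by two arcs that both enter or both leave $k$. Hence $\{i,k\}\in A$. As $A$ contains the edges of the initial connected pattern, it contains all pairs.

The two arcs at $k$ persist until the next two steps within the triple $\{i,j,k\}$. The arcs in the pivots of a late sweep therefore satisfy the assumption of Corollary~\ref{c:orient}.
\end{proof}

\subsection{The reduction of the off-diagonal norm in one sweep}\label{ss:3.2}
Fix a network and arbitrary rotations $U_t$, $V_t$ in its planes. For a strictly upper triangular $E_0$ define, for $1\le t\le N$,
\begin{equation}
 b_t=(E_{t-1})_{i_tj_t},\qquad E_t=U_t^T\bigl(E_{t-1}-b_te_{i_t}e_{j_t}^T\bigr)V_t.\label{e:rec}
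\end{equation}
As in Theorem~\ref{t:class}(i), $(E_t)_{pq}=0$ unless $p\prec_tq$. With $b=(b_1,\ldots,b_N)^T$,
\begin{equation}
 \|E_N\|_F^2=\|E_0\|_F^2-\|b\|_2^2.\label{e:energy}
\end{equation}
In a Kogbetliantz sweep on an upper triangular matrix, $E_t$ is the off-diagonal part of $G_t$. In a Jacobi sweep on a symmetric matrix that part is $E_t+E_t^T$. Treating the angles as free parameters follows~\cite{HZ}.

\begin{lemma}\label{l:main}
Let $U=U_1\cdots U_N$ and $V=V_1\cdots V_N$, with $\alpha(U)$ and $\alpha(V)$ finite. Then
\begin{equation}
 \|E_0\|_F\le\sqrt2\,n^2\,\alpha(U)\,\alpha(V)\,\|b\|_2.\label{e:main}
\end{equation}
For the row-cyclic ordering, the factor $\alpha(U)$ and the assumption on it can be omitted.
\end{lemma}
\begin{proof}
Let $U^{(t)}=U_1\cdots U_t$ and $V^{(t)}=V_1\cdots V_t$. From~\eqref{e:rec},
\[
 Z_t:=E_0-U^{(t)}E_t(V^{(t)})^T=\sum_{s\le t}b_s\,(U^{(s-1)}e_{i_s})(V^{(s-1)}e_{j_s})^T,
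\]
so $\|Z_t\|_F\le\sqrt N\|b\|_2$. Put
\[
 \mathcal{F}_k=\spn\{e_1,\ldots,e_k\},\quad
 \mathcal{U}_k=\spn\{Ue_l:l>k\},\quad
 \mathcal{V}_k=\spn\{Ve_l:l>k\}.
\]
With $J_k=[e_1\,\cdots\,e_k]$, the matrix $P_k=J_k(U^{[k]})^{-T}J_k^TU^T$ is the projector onto $\mathcal{F}_k$ along $\mathcal{U}_k$, and $\|P_k\|_2\le\alpha(U)$. Let $Q_k$ be the projector defined in the same way by $V$, and let $P_0=Q_0=0$. The differences $R_k=Q_k-Q_{k-1}$ sum to $I$ and satisfy $\|R_k\|_2\le2\alpha(V)$. The range of $R_k$ lies in $\mathcal{F}_k\cap\mathcal{V}_{k-1}$.

Take $y$ from that intersection. Since $E_0$ is strictly upper triangular, $E_0y\in\mathcal{F}_{k-1}$. Since $E_N$ is lower triangular, $UE_NV^Ty\in\mathcal{U}_{k-1}$. Therefore $E_0y=P_{k-1}Z_Ny$, and
\[
 E_0=\sum_{k=2}^nP_{k-1}Z_NR_k.
\]
Now~\eqref{e:main} follows from $2(n-1)\sqrt N\le\sqrt2\,n^2$.

Let the ordering be row-cyclic and $k\ge2$. Let $t$ be the step on $(k-1,n)$, and $f=V^{(t)}e_k$. By induction over the steps, right after the step on $(i,j)$ the columns $i$ and $j$ of the accumulated product lie in $\mathcal{F}_j$. The column $k$ was last changed by $(k-1,k)$, so $f\in\mathcal{F}_k$. The later steps involve only indices not less than $k$, so $f\in\mathcal{V}_{k-1}$.

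The intersection $\mathcal{F}_k\cap\mathcal{V}_{k-1}$ is spanned by $f$, because $\mathcal{F}_{k-1}\cap\mathcal{V}_{k-1}=\{0\}$. As $k$ is the first entry of $\pi_t$, we have $E_te_k=0$, and so $E_0f=Z_tf$. Hence $E_0R_k=Z_tR_k$, and the same summation applies without $P_{k-1}$.
\end{proof}

\begin{corollary}\label{c:sweep}
Let $G'$ result from a Kogbetliantz sweep on a triangular matrix $G$, or from a Jacobi sweep on a symmetric one. If the sweep follows a network and the cosines of all its angles are at least $c>0$, then
\begin{equation}
 \omega(G')^2\le\left(1-\frac{c^{\,n^2}}{2n^4}\right)\omega(G)^2.\label{e:sweep}
\end{equation}
In particular, the Jacobi method with angles at most $\pi/4$ in magnitude converges to a diagonal matrix under any sequence of networks.
\end{corollary}
\begin{proof}
Combine~\eqref{e:energy}, \eqref{e:main}, and Lemma~\ref{l:minor}, transposing $G$ if it is lower triangular. In the Jacobi method $c=1/\sqrt2$, so $\omega$ decays geometrically. The step $t$ changes a diagonal element by at most $|b_t|$, and these changes are summable.
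\end{proof}

\subsection{Global convergence}\label{ss:3.3}
An inner Kogbetliantz step restricts only one angle, and the other can be close to $\pm\pi/2$. It will be shown that this happens only finitely often.

\begin{theorem}\label{t:global}
Let $G$ be triangular, let every sweep follow some network, and let all steps be inner. Then~\eqref{e:sweep} holds with $c=1/2$ in all but finitely many sweeps. If $G$ is non-singular, it fails in at most $33N\ln\kappa_2(G)$ sweeps. In every case $\omega(G_t)\to0$, and the magnitudes of the diagonal elements converge to the singular values of $G$.
\end{theorem}
\begin{proof}
Up to transposition and signs, which do not affect the magnitudes of the two angles except for their order, a pivot is $\left[\begin{smallmatrix}a&b\\0&d\end{smallmatrix}\right]$ with $a,b,d\ge0$. Call the step \emph{exceptional} if $b>\max\{a,d\}/4$.

Consider a non-exceptional step with $b>0$, and let $a'$, $d'$ be the new diagonal elements. Multiplying out the decomposition of the pivot gives
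\[
 a+d=(a'+d')\cos(\psi-\varphi),\qquad b=(a'+d')\sin(\psi-\varphi).
\]
Therefore
\begin{equation}
 \bigl||\psi|-|\varphi|\bigr|\le\arctan\frac{b}{a+d}\le\arctan\frac14<\frac{\pi}{12}.\label{e:angles}
\end{equation}
Both angles are thus at most $\pi/3$ in magnitude, and Corollary~\ref{c:sweep} applies with $c=1/2$ to every sweep without exceptional steps.

To count those steps, let $s_1\ge s_2$ be the singular values of a pivot. Then
\begin{equation}
 s_1s_2=ad,\qquad s_1^2\ge\max\{a,d\}^2+b^2.\label{e:spread}
\end{equation}
The number of non-zero diagonal elements of $G_t$ never decreases, so it is constant from some step on. After that step no pivot has $a=d=0<b$. Let $\Psi$ be the product of the non-zero numbers among $\max\{|g_{pp}|,|g_{qq}|\}$, $p<q$.

Consider the two factors that join the pivot indices to a third index, whose diagonal element has the magnitude $x$. If $x>0$, their new product is
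\[
 \max\{s_1,x\}\max\{s_2,x\}=\max\{s_1s_2,\,s_1x,\,x^2\}\ge\max\{a,x\}\max\{d,x\}.
\]
If $x=0$, the product of the non-zero numbers among $a,d$ is replaced by that among $s_1,s_2$, which by~\eqref{e:spread} is not smaller. The factor of the pivot pair itself does not decrease, and in an exceptional step it is multiplied by at least $\sqrt{17}/4$. Since $\Psi\le\max\{1,\|G\|_2\}^N$, only finitely many steps are exceptional.

If $G$ is non-singular, the diagonal elements of $G_t$ are its eigenvalues, so $\sigma_n(G)^N\le\Psi\le\sigma_1(G)^N$ from the start. The stated count follows from $1/\ln(\sqrt{17}/4)<33$.

Hence $\omega(G_t)$, which never increases, eventually decays geometrically, and the values $b$ are summable. In a non-exceptional step $a\cos\varphi=a'\cos\psi$ and $d\cos\psi=d'\cos\varphi$. Together with~\eqref{e:angles} this gives $|a'-a|\le2b$ and $|d'-d|\le2b$. So the magnitudes of the diagonal elements converge, necessarily to the singular values.
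\end{proof}

The theorem does not require the networks to be fixed in advance. At any moment of a sweep, call a pair eligible if it has not been used in that sweep and is adjacent in the current list. There are at most $n-1$ eligible pairs, and there is at least one until the sweep is complete. Any rule for choosing among them produces a network. One may take the eligible pivot with the largest off-diagonal element, or a heaviest set of disjoint eligible pivots for a parallel step, in the spirit of the dynamic ordering~\cite{BOV}. Such data-dependent strategies have only triangular pivots and, with inner steps, converge globally.

\subsection{Quadratic convergence}\label{ss:3.4}
The condition of Lemma~\ref{l:between} also prevents a large rotation inside a group of equal singular values from undoing earlier annihilations. The adjacency assumption below, and the use of triangularity within a group, come from the serial case~\cite{CVD,Hari}.

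\begin{theorem}\label{t:quad}
Under the assumptions of Theorem~\ref{t:global}, let $\tau_p=\lim_t|(G_t)_{pp}|$. Assume that equal values among $\tau_1,\ldots,\tau_n$ occupy consecutive places, as is the case if the singular values are simple. Then there is a constant $C$ such that every sufficiently late sweep, from $H$ to $H'$, satisfies $\omega(H')\le C\omega(H)^2$.
\end{theorem}
\begin{proof}
Write $\omega=\omega(H)$. The constants in the $O$-terms depend only on $\tau_1,\ldots,\tau_n$. Call a pair $(i,j)$ \emph{separated} if $\tau_i\ne\tau_j$. In a late step on such a pair, each Gram matrix of the pivot has an off-diagonal element $O(\omega)$ and a diagonal gap bounded away from zero. Both angles are at most $\pi/3$ in magnitude, so they are $O(\omega)$.

Each pair carries one possibly non-zero off-diagonal element. For every $k\ne i,j$, the step on $(i,j)$ applies one of its two rotations to the elements carried by $\{k,i\}$ and $\{k,j\}$. Let $\eta$ be the Euclidean norm of the elements carried by the separated pairs already used in this sweep. Initially $\eta=0$. A step on a separated pair adds a zero to these elements and changes the others by $O(\omega^2)$.

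Let $(i,j)$ not be separated. If $\tau_k=\tau_i$, neither $\{k,i\}$ nor $\{k,j\}$ is counted in $\eta$. Otherwise $k<i$ or $k>j$, and by Lemma~\ref{l:between} the pair $(i,j)$ is the first or the last of its triple. So either both $\{k,i\}$ and $\{k,j\}$ are counted, or neither is. Such a step leaves $\eta$ unchanged.

It follows that $H'$ is within $O(\omega^2)$ of its block diagonal part, with one block for each group of equal limits. Let $B$ be the block with the limit $\tau$. Its singular values are close to $\tau$, and by Weyl's inequality they are within $O(\omega^2)$ of singular values of $G$. They therefore equal $\tau+O(\omega^2)$, and $B=\tau Q+O(\omega^2)$ with $Q$ orthogonal.

In any $2\times2$ partition of $Q$ with square diagonal blocks, the two off-diagonal blocks have equal Frobenius norms. One of the corresponding blocks of the triangular matrix $B$ is zero, so the other is $O(\omega^2)$. Every off-diagonal element of $B$ lies in such a block.
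\end{proof}

\section{Worst-case examples}\label{s:4}
In this section $|\psi_t|\le\pi/4$ in every step. Ties are resolved so that a change of the sign of $b_t$ changes the signs of the angles. For a network $\mathcal{O}$ let
\[
 \mu(\mathcal{O})=\inf_G\bigl(1-\omega(G_N)^2/\omega(G)^2\bigr).
\]
The infimum is over the non-diagonal upper triangular matrices for the Kogbetliantz method, and over the non-diagonal symmetric ones for the Jacobi method. The statements below hold for both methods.

The first lemma shows that angles prescribed in~\eqref{e:rec} are attained, in the limit, by actual matrices. It relies on the familiar fact that a tiny pivot element can cause a large rotation (cf.~\cite{BP}).

\begin{lemma}\label{l:real}
Let $\mathcal{A}$ be a set of steps of a network $\mathcal{O}$, with the largest element $T$. Assume that~\eqref{e:rec}, with $\varphi_t=\psi_t=\pi/4$ for $t\in\mathcal{A}$ and zero angles otherwise, gives $b=e_T$ for some $E_0$. Then $\mu(\mathcal{O})\le\|E_0\|_F^{-2}$. This remains true if only the sweeps without exceptional steps are admitted.
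\end{lemma}
\begin{proof}
The angles of the step $t$ and the new diagonal depend only on the old diagonal and on $b_t$. Start from the unit diagonal, and for a small $\delta>0$ prescribe $b_t=\pm\delta^{T+1-t}$ for $t\in\mathcal{A}$, and $b_t=0$ otherwise. Before a step $t\in\mathcal{A}$ the diagonal differs from the unit one by $O(\delta|b_t|)$. The Gram matrices of the pivot are thus $I$ plus a non-zero multiple of $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]+o(1)$.

Hence $|\psi_t|\to\pi/4$ and $\varphi_t-\psi_t\to0$ as $\delta\to0$, and no step is exceptional. Choose the sign of $b_t$ so that $\psi_t>0$.

With the angles so determined, \eqref{e:rec} defines a linear map $L_\delta$ from the $N$-dimensional space of strictly upper triangular matrices to $\mathbb{R}^N$. By Lemmas~\ref{l:minor} and~\ref{l:main} it is invertible, as is its limit $L$. Let $E(\delta)=L_\delta^{-1}b$. Take $G=I+E(\delta)$, or $G=I+E(\delta)+E(\delta)^T$ for the Jacobi method. By induction on $t$, the sweep on $G$ has exactly the prescribed pivots and angles.

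Since $b/b_T\to e_T$, we have $E(\delta)/b_T\to L^{-1}e_T=E_0$. By~\eqref{e:energy}, the removed fraction $\|b\|_2^2/\|E(\delta)\|_F^2$ tends to $\|E_0\|_F^{-2}$.
\end{proof}

\begin{theorem}\label{t:worst}
Let $n\ge4$ and $k=\lfloor n/2\rfloor-1$.
\begin{enumerate}
\item[(i)] For the row-cyclic ordering,
\[
 \frac{(3+2\sqrt2)^{1-n}}{2n^4}\le\mu(\mathcal{O})\le\frac{n^2(3+2\sqrt2)^{5-n}}{4}.
\]
\item[(ii)] There is a network with $\mu(\mathcal{O})\le2^{-k(k-1)/2}$, even if only the sweeps without exceptional steps are admitted.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\lambda^2=3+2\sqrt2$, the lower bound in~(i) follows from~\eqref{e:energy} and Lemmas~\ref{l:row} and~\ref{l:main}.

Let $m=k+1$ and $l=n-m\ge k+1$, and write $\beta_s=m+s$ for $1\le s\le l$. Both examples begin with $k$ rounds. In the round $s$, the index $s$ is moved from the front of the list past all larger indices. The step $T$ after the last round interchanges $m$ with its successor in the list. Let $\mathcal{A}$ consist of $T$ and the steps with $i_t<m<j_t$.

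Take $E_0=e_my^T$, with $y$ supported on $\beta_1,\ldots,\beta_l$. Before the step $T$ only the row $m$ of $E_t$ is non-zero, and $b_t=0$. By~\eqref{e:exch}, a rotation from $\mathcal{A}\setminus\{T\}$ changes the components $i_t$ and $j_t$ of that row from $(p,q)$ to $(p',q')$, where
\[
 q=\sqrt2\,q'+p,\qquad p'=\sqrt2\,p+q'.
\]
In each round $p$ starts from zero. Arrange the components $\beta_1,\ldots,\beta_l$ in the order in which the round visits them. Their vector before the round is then $F$ times their vector after it, where $F$ is the lower triangular Toeplitz matrix with the generating function
\[
 f(z)=\sqrt2+\frac{z}{1-\sqrt2\,z}.
\]
All elements of $F$ are non-negative, and $F_{r1}=\sqrt2^{\,r-2}$ for $r\ge2$.

Choose $y$ so that, after the last round, the component $j_T$ equals one and the other components among $\beta_1,\ldots,\beta_l$ vanish. Then $b_T=1$. After the step $T$ only the columns $1,\ldots,k$ are non-zero, and they meet no later pivot. Thus $b=e_T$, and Lemma~\ref{l:real} gives $\mu(\mathcal{O})\le\|y\|_2^{-2}$.

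In the row-cyclic ordering every round visits $\beta_1,\ldots,\beta_l$ in this order, and $j_T=\beta_1$. So the components of $y$ form the first column of $F^k$. The component $\beta_{k+1}$ is the coefficient of $z^k$ in $f(z)^k$, which is
\[
 \sum_{r=1}^k\binom kr\binom{k-1}{r-1}2^{k-r}
 \ge\sum_{r=1}^k\left(\binom{k-1}{r-1}\sqrt2^{\,k-r}\right)^2
 \ge\frac{\lambda^{2k-2}}{k},
\]
by the Cauchy--Schwarz inequality. Since $2k-2\ge n-5$ and $k\le n/2$, the upper bound in~(i) follows.

For~(ii), after each round $s<k$ also move $\beta_s$ past $\beta_{s+1},\ldots,\beta_l$. After the step $T$, complete the network arbitrarily. The inserted steps are not in $\mathcal{A}$. The round $s$ now visits
\[
 \beta_s,\ldots,\beta_l,\beta_{s-1},\ldots,\beta_1,
\]
and $j_T=\beta_k$. For $s\ge2$ the index $\beta_{s-1}$ is in the place $l-s+2$ of this sequence. By non-negativity, the component $\beta_{s-1}$ before the round $s$ is at least $\sqrt2^{\,l-s}$ times the component $\beta_s$ after it. The first round contributes a further factor $\sqrt2$. Therefore
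\[
 \|y\|_2^2\ge\prod_{s=2}^k2^{\,l-s}\ge2^{k(k-1)/2}.\qedhere
\]
\end{proof}

By part~(ii), the exponent $n^2$ in~\eqref{e:sweep} cannot be replaced by $o(n^2)$, either for the Jacobi method or in Theorem~\ref{t:global}. By part~(i), the row-cyclic strategy is far from that worst case. Its lower bound improves on the value $2^{-(n-1)(n-2)/2}$ from~\cite{HZ} for all $n\ge11$, and the base $3+2\sqrt2$ is optimal.

\section{Conclusions and future work}\label{s:5}
Up to a renumbering, the cyclic strategies for which a triangular SVD of order two always suffices are the sorting networks. With inner steps, every one of them is globally convergent on triangular matrices, and ultimately quadratically so if equal singular values are adjacent in the limit. The same holds when the network is built during the sweep. Data-dependent pivoting is therefore compatible with triangular pivots, provided that it chooses among the eligible pairs.

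The convergence theorems assume inner steps, so the sorting of the singular values of each pivot, as performed in~\cite{Nov}, has to be postponed until the end of the process. Whether the method converges under every network when each pivot is sorted is left open. Rounding errors have not been analyzed, and no numerical testing has been done. It remains to be seen whether the relative accuracy results for the serial strategies~\cite{MH} extend to all networks, and whether an adaptive choice of the network saves sweeps in practice.

\begin{thebibliography}{99}
\bibitem{BOV} M. Be\v{c}ka, G. Ok\v{s}a, M. Vajter\v{s}ic, Dynamic ordering for a parallel block-Jacobi SVD algorithm, Parallel Comput. 28 (2002), 243--262.
\bibitem{BB} A. Bj\"orner, F. Brenti, Combinatorics of Coxeter Groups, Springer, 2005.
\bibitem{BP} K. W. Brodlie, M. J. D. Powell, On the convergence of cyclic Jacobi methods, J. Inst. Math. Appl. 15 (1975), 279--287.
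\bibitem{CVD} J.-P. Charlier, P. Van Dooren, On Kogbetliantz's SVD algorithm in the presence of clusters, Linear Algebra Appl. 95 (1987), 135--160.
\bibitem{Fer} K. V. Fernando, Linear convergence of the row cyclic Jacobi and Kogbetliantz methods, Numer. Math. 56 (1989), 73--91.
\bibitem{FH} G. E. Forsythe, P. Henrici, The cyclic Jacobi method for computing the principal values of a complex matrix, Trans. Amer. Math. Soc. 94 (1960), 1--23.
\bibitem{Hari} V. Hari, On sharp quadratic convergence bounds for the serial Jacobi methods, Numer. Math. 60 (1991), 375--406.
\bibitem{HB} V. Hari, E. Begovi\'c Kova\v{c}, Convergence of the cyclic and quasi-cyclic block Jacobi methods, Electron. Trans. Numer. Anal. 46 (2017), 107--147; arXiv:1604.05825.
\bibitem{HV} V. Hari, K. Veseli\'c, On Jacobi methods for singular value decompositions, SIAM J. Sci. Stat. Comput. 8 (1987), 741--754.
\bibitem{HZM} V. Hari, V. Zadelj-Marti\'c, Parallelizing the Kogbetliantz method: a first attempt, J. Numer. Anal. Ind. Appl. Math. 2 (2007), 49--66.
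\bibitem{HZ} P. Henrici, K. Zimmermann, An estimate for the norms of certain cyclic Jacobi operators, Linear Algebra Appl. 1 (1968), 489--501.
\bibitem{Hig} N. J. Higham, $J$-orthogonal matrices: properties and generation, SIAM Rev. 45 (2003), 504--519.
\bibitem{Knu} D. E. Knuth, Axioms and Hulls, Lecture Notes in Comput. Sci. 606, Springer, 1992.
\bibitem{Kog} E. G. Kogbetliantz, Solution of linear equations by diagonalization of coefficients matrix, Quart. Appl. Math. 13 (1955), 123--132.
\bibitem{Lu} J.-H. Lu, Coordinates on Schubert cells, Kostant's harmonic forms, and the Bruhat Poisson structure on $G/B$, Transform. Groups 4 (1999), 355--374.
\bibitem{Luk} F. T. Luk, A triangular processor array for computing singular values, Linear Algebra Appl. 77 (1986), 259--273.
\bibitem{LP} F. T. Luk, H. Park, A proof of convergence for two parallel Jacobi SVD algorithms, IEEE Trans. Comput. 38 (1989), 806--811.
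\bibitem{MH} J. Mateja\v{s}, V. Hari, On high relative accuracy of the Kogbetliantz method, Linear Algebra Appl. 464 (2015), 100--129.
\bibitem{Nov} V. Novakovi\'c, Arithmetical enhancements of the Kogbetliantz method for the SVD of order two, arXiv:2407.13116 (2024).
\bibitem{SS} G. Shroff, R. Schreiber, On the convergence of the cyclic Jacobi method for parallel block orderings, SIAM J. Matrix Anal. Appl. 10 (1989), 326--346.
\bibitem{Sta} R. P. Stanley, On the number of reduced decompositions of elements of Coxeter groups, European J. Combin. 5 (1984), 359--372.
\bibitem{Ste} G. W. Stewart, A Jacobi-like algorithm for computing the Schur decomposition of a nonhermitian matrix, SIAM J. Sci. Stat. Comput. 6 (1985), 853--864.
\end{thebibliography}
\end{document}
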